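\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal I}
\newcommand{\Err}{\mathcal E}

\title{The \emph{relativistic} Hopfield network at low storage:\\ finite-size free energy and a critical Tracy--Widom law\\ for $1\ll P\ll N^{3/5}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agliari, Barra and Notarnicola obtained the thermodynamic limit of the free energy of the relativistic Hopfield network with finitely many patterns. We consider $N$ neurons and $P$ independent unbiased binary patterns, with $P\to\infty$ and $P=o(N)$, and compute the leading correction to that limit at every inverse temperature $\beta>0$. Our main result concerns the critical point $\beta=1$ and an explicit window of width of order $\sqrt{P/N}$ around it. There we show that $\ln Z_N$ is an explicit affine function of the largest eigenvalue of the pattern correlation matrix, up to an error $O(P^2/N+P^\omega)$ in $L^1$, for every $\omega>0$. If moreover $P=o(N^{3/5})$, then $\ln Z_N$ fluctuates on the scale $P^{1/3}$ according to the GOE Tracy--Widom law, and the Mattis overlaps condense along the top eigenvector. The critical results hold for the classical Hopfield network as well.
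\end{abstract}

\section{Introduction: the \emph{relativistic} Hopfield network at finite size}

Statistical mechanics describes an associative memory through the free energy of an infinite system \cite{Hopfield,AGS}. A real network has finitely many neurons and stores one particular sample of patterns. It is therefore natural to ask how far its free energy lies from the limit, and how it varies from sample to sample. Both questions are hardest at the critical point, where the Gaussian approximation for the overlaps fails.

The rest of this section recalls the two models and what is known about them. In Sec.~\ref{sec:2} we extend the thermodynamic limit of \cite{ABN} to every $P=o(N)$ and find the rate of convergence at each temperature (Theorem~\ref{thm:1}). In Sec.~\ref{sec:3} we expand the critical free energy down to the scale of its fluctuations (Theorem~\ref{thm:2}, the main result) and locate the Mattis overlaps (Theorem~\ref{thm:3}). For example, if $\beta=1$, $P\to\infty$ and $P=o(N^{3/5})$, the relativistic network satisfies
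\begin{equation}\label{headline}
\ln Z_N=N(1+\ln2)+\frac P4\ln\frac NP+\frac5{12}\,P+\frac{16}{81}\,\frac{P^{3/2}}{N^{1/2}}+\frac{P^{1/3}}6\,\chi_N ,
\end{equation}
where $\chi_N$ converges in law to the GOE Tracy--Widom distribution $\mathrm{TW}_1$. The thermodynamic limit is the first of these five terms. Sec.~\ref{sec:4} lists what remains open, and Appendix A states the random matrix results that we use.

\subsection{The \emph{classical} network in brief}

Take neurons $\sigma\in\{-1,1\}^N$ and independent uniform signs $\xi_i^\mu$, for $i\le N$ and $\mu\le P$. Write $\xi_i=(\xi_i^\mu)_{\mu\le P}$.

\begin{Definition}
The vector of Mattis overlaps and the classical cost function are
\[
m=\frac1N\sum_{i=1}^N\xi_i\sigma_i\in\R^P,\qquad H_N^{\rm(c)}=-N\Big(1+\frac{|m|^2}2\Big).
\]
\end{Definition}

The constant $-N$ only serves to make the formulas for the two models alike.

For $P=o(N)$ the limiting free energy is that of the Curie--Weiss model \cite{Koch,ST}. For $\beta\ne1$, the Laplace and cavity methods give much finer information \cite{BG,Gentz,BM,Tbook}. For $P$ proportional to $N$, the existence of the limit \cite{BD} and a Parisi formula for it \cite{ABCHIM} were proved recently. These two works determine $\ln Z_N$ up to $o(N)$.

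Two works on $\beta=1$ are closest to ours. Gentz and L\"owe \cite{GL} approximate the law of the overlaps by a random non-Gaussian density when $P^{15}/N\to0$. Talagrand \cite{Tcrit} treats $P\le N/(\ln N)^{11}$ and proves, among other things, that two typical configurations satisfy $(\sigma^1\cdot\sigma^2)^2\approx NP$ when $P\to\infty$. To our knowledge, the limit law of the critical free energy with $P\to\infty$ had not been identified. Tracy--Widom fluctuations are known for \emph{spherical} spins, by the work of Baik and Lee \cite{BL}. There the partition function depends only on the spectrum of the couplings, which is not the case for binary neurons.

\subsection{The \emph{relativistic} network in brief}

\begin{Definition}
The relativistic cost function, introduced in \cite{BBF}, is
\[
H_N^{\rm(r)}=-N\sqrt{1+|m|^2}.
\]
\end{Definition}

Agliari, Barra and Notarnicola \cite{ABN} proved by subadditivity that its free energy converges for fixed $P$. They computed the limit assuming that the overlaps self-average, and found that the rescaled overlap fluctuations diverge as $\beta\uparrow1$. The high-storage regime was studied in \cite{AABF} under the replica-symmetric assumption. We use neither assumption.

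\subsection{The setting and the notation}

\begin{Definition}
For either cost function, the partition function and the free energy are
\[
Z_N=\sum_\sigma e^{-\beta H_N(\sigma)},\qquad \alpha_N(\beta)=\frac1N\E\ln Z_N .
\]
\end{Definition}

\begin{Definition}
Let $\gamma=P/N$ and $\eps=\sqrt\gamma$. The pattern correlation matrix is
\[
\Gamma=\frac1N\sum_{i=1}^N\xi_i\xi_i^{\sf T}=I+\eps W .
\]
We write $\lambda_1\ge\dots\ge\lambda_P$ for the eigenvalues of $W$, $v$ for a unit eigenvector associated with $\lambda_1$, and $w=\|W\|$. We also set $\lambda_+=2+\eps$.
\end{Definition}

\begin{Remark}
Throughout, $1\le P=o(N)$ and $N$ is large. The constants $c,C>0$ may depend on fixed parameters, but not on $N$ or $P$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell^p$ norm. Note that $|m|^2\le\|\Gamma\|\le P$. By (A1) of Appendix A, every moment of $w$ is bounded uniformly in $N$.
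\end{Remark}

\section{Leading correction to the thermodynamic limit of the free energy}\label{sec:2}

We first compare the relativistic network with a classical one at another temperature, and then estimate the latter. For $0<b\le\beta$, put $y_0=\beta^2/b^2-1$. Expanding the square shows that
\begin{equation}\label{square}
-\frac\beta NH_N^{\rm(r)}=\beta+\frac{(\beta-b)^2}{2b}+\frac b2|m|^2-\Omega(|m|^2),\qquad
\Omega(y)=\frac b2\big(\sqrt{1+y}-\sqrt{1+y_0}\big)^2 .
\end{equation}
For $y\ge0$ we have $0\le\Omega(y)\le b(y-y_0)^2/8$. Let $L(b)=\ln\sum_\sigma e^{bN|m|^2/2}$.

\begin{Proposition}\label{transfer}
Let $0<\delta<b$ and $E=\max_\pm\,[L(b\pm\delta)-L(b)\mp N\delta y_0/2]$. For the relativistic network,
\[
0\le N\Big(\beta+\frac{(\beta-b)^2}{2b}\Big)+L(b)-\ln Z_N\le\ln2+\frac{b(E+2)^2}{2N\delta^2}.
\]
\end{Proposition}

\begin{proof}
By \eqref{square}, the middle expression is $-\ln\langle e^{-N\Omega}\rangle$, where $\langle\cdot\rangle$ is the classical Gibbs average at $b$. We have $E\ge0$ by convexity, and $\langle e^{\pm N\delta(|m|^2-y_0)/2}\rangle\le e^E$. Hence $\big||m|^2-y_0\big|\le2(E+2)/(N\delta)$ with Gibbs probability at least $1-2e^{-2}>1/2$. The bounds on $\Omega$ give the claim.
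\end{proof}

To estimate $L$ we use the Hubbard--Stratonovich transformation.

\begin{Definition}
For $h\in\R^P$, set
\[
\Psi(h)=\frac1N\sum_{i=1}^N\ln\cosh(\xi_i\cdot h)-\frac{|h|^2}{2b},\qquad
\I(dh)=2^N\Big(\frac N{2\pi b}\Big)^{P/2}e^{N\Psi(h)}\,dh .
\]
\end{Definition}

If $n$ is a standard Gaussian vector in $\R^P$ and $\phi\ge0$, then
\begin{equation}\label{HS}
\sum_\sigma e^{bN|m|^2/2}\,\E_n\,\phi\big(bm+\sqrt{b/N}\,n\big)=\int\phi\,d\I .
\end{equation}
In particular, $\I$ has total mass $e^{L(b)}$. The next estimate is in the spirit of \cite{Koch}.

\begin{Proposition}\label{rough}
Suppose that $b-1$ and $\beta-1$ are $O(\eps)$. For both networks and for every realization of the patterns,
\begin{gather}
\Psi(h)\le C\gamma(1+w^2)-\eps|h|^2\qquad(h\in\R^P),\label{confine}\\
\Big|\ln Z_N-N(\beta+\ln2)-\frac P4\ln\frac NP\Big|\le CP(1+w^4).\label{roughZ}
\end{gather}
\end{Proposition}

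\begin{proof}
For $u\ge0$ and $y\in\R$,
\[
\ln\cosh y\le \frac{y^2}{2(1+u)}+Cu^2 .
\]
For small $u$ this follows from $\ln\cosh y\le y^2/2-c\min(y^4,y^2)$, and otherwise from $\ln\cosh y\le|y|$. Take $u=C_1\eps(1+w)$, with $C_1$ so large that $(1+\eps w)/(1+u)\le1/b-2\eps$. This proves \eqref{confine}. Integration gives $L(b)\le N\ln2+\frac P4\ln\frac NP+CP(1+w^2)$.

For the converse, use $\ln\cosh y\ge y^2/2-y^4/12$. On a sphere centered at the origin, $(\xi_i\cdot h)^2$ has mean $|h|^2$ and $(\xi_i\cdot h)^4$ has mean at most $3|h|^4$. So the mean of $\Psi$ on the ball $|h|^2\le\eps$ is at least $-C\gamma$. This ball has volume at least $(c\eps/P)^{P/2}$, and Jensen's inequality gives $L(b)\ge N\ln2+\frac P4\ln\frac NP-CP$.

This proves \eqref{roughZ} for the classical network. For the relativistic one, apply Proposition~\ref{transfer} with $b=\beta$ and $\delta=\eps$, for which $E\le CP(1+w^2)$.
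\end{proof}

Away from $b=1$ the Laplace method applies, as in \cite{BG,Gentz,BM}. We include the argument because we need an $L^2$ bound. Let $M\ge0$ be the largest solution of $M=\tanh(bM)$. Put
\[
\psi(y)=\ln\cosh y-\frac{y^2}{2b},\qquad p(b)=\psi(bM),\qquad D=1-b(1-M^2).
\]
On $[0,\infty)$ the only maximizer of $\psi$ is $bM$. For $b\ne1$, we have $D>0$, the function $p$ is smooth, and $p'(b)=M^2/2$.

\begin{Proposition}\label{laplace}
Uniformly for $b$ in a compact subset of $(0,\infty)\setminus\{1\}$, the $L^2$ norm of
\[
L(b)-N\big(\ln2+p(b)\big)-\frac P2\Big(\frac{bM^2}D-\ln D\Big)
\]
is $O(P)$. It is $o(P)$ if $P\to\infty$.
\end{Proposition}

\begin{proof}
Since $|L(b)|\le CN^2$, we may discard events of probability $e^{-cN}$. By (A1), we may thus assume that $\eps w$ is smaller than any given constant. The same holds for
\begin{equation}\label{LLN}
\sup_{|h|\le K}\Big|\frac1N\sum_if(\xi_i\cdot h)-\E f(\xi_1\cdot h)\Big|
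\end{equation}
when $K$ and the Lipschitz function $f$ are fixed. Indeed, the summands are sub-Gaussian, a net of fixed mesh has $e^{O(P)}$ points, and the expression is Lipschitz in $h$ when $\|\Gamma\|\le2$.

\emph{Away from the maximizers.} The function
\[
\ln\cosh\sqrt y=\sum_{j\ge1}\ln\Big(1+\frac y{\pi^2(j-1/2)^2}\Big)
\]
is concave, with second derivative at most $-c$ on $[0,K^2]$. Put $U=(\xi_1\cdot h)^2-|h|^2$. For $|h|\le K$ it follows that $\E\Psi(h)\le\psi(|h|)-c\,\E U_-^2$. Now $U$ is a centered polynomial of degree two in independent signs, so its moments are equivalent. Hence
\[
\E U_-^2\ge\tfrac14(\E|U|)^2\ge c\,\E U^2=2c\big(|h|^4-\|h\|_4^4\big)\ge2c|h|^2\big(|h|^2-\|h\|_\infty^2\big).
\]
For $|h|>K$, with $K$ large, we use $\Psi(h)\le2|h|-|h|^2/(2b)$. Together with \eqref{LLN}, these bounds give $\Psi(h)\le p(b)-c_\delta(1+|h|^2)$ whenever $h$ is at distance more than $\delta$ from all the points $\pm bMe_\mu$. This region has $\I$-measure at most $2^Ne^{Np(b)-c_\delta N+O(P)}$.

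\emph{Near the maximizers.} By Taylor's formula,
\[
\Psi(bMe_\mu+u)=p(b)+\eps M\,(We_\mu)\cdot u-\frac D{2b}|u|^2+\vartheta,
\]
where $|\vartheta|\le\eps w|u|^2+N^{-1}\sum_i\min(|\xi_i\cdot u|^2,|\xi_i\cdot u|^3)$. The terms with $|\xi_i\cdot u|\le\ell|u|$ contribute at most $2\ell|u|^3$. For the others, set $y=\xi_i\cdot u/|u|$ and use
\[
y^2\,1_{|y|>\ell}\le2y^2-2\min(y^2,\ell^2/2),
\]
the smallness of $\Gamma-I$, and \eqref{LLN}. Given $\zeta>0$, we choose $\ell$ large and then $\delta$ small, and obtain $|\vartheta|\le\zeta|u|^2$ for $|u|\le\delta$.

Replace $\vartheta$ by $\mp\zeta|u|^2$ and integrate over $\R^P$ with the normalization of $\I$. The result is
\[
2^Ne^{Np(b)}D_\pm^{-P/2}\exp\Big(\frac{bM^2}{2D_\pm}P|We_\mu|^2\Big),\qquad D_\pm=D\pm2b\zeta .
\]
At least half of each integral comes from $|u|\le\delta$, because the Gaussian has center $O(\eps w)$ and total variance $O(\gamma)$. Since $\Psi$ is even, the points $-bMe_\mu$ behave in the same way. Summing over the maximizers costs a factor at most $2P$.

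Finally, $P|We_\mu|^2$ is a sum of $P-1$ independent variables with mean one and bounded moments. Thus $\max_\mu\big|P|We_\mu|^2-P\big|$ has $L^4$ norm $O(P^{3/4})$. As $\zeta$ is arbitrary, the claim follows.
\end{proof}

These estimates give our first result.

\begin{Theorem}\label{thm:1}
Consider the relativistic network, with $\beta>0$ fixed and $1\le P=o(N)$. Let $M$ be the largest solution of $M=\tanh(\beta M/\sqrt{1+M^2})$, and put
\[
b=\frac\beta{\sqrt{1+M^2}},\qquad D=1-b(1-M^2),\qquad \alpha(\beta)=\ln2+\ln\cosh(bM)+b .
\]
Then
\[
\ln Z_N=N\alpha(\beta)+\rho_N+
\begin{cases}
\dfrac P2\Big(\dfrac{bM^2}D-\ln D\Big),&\beta\ne1,\\[8pt]
\dfrac P4\ln\dfrac NP+\dfrac5{12}P,&\beta=1,
\end{cases}
\]
where $\E|\rho_N|=O(P)$, and $\E|\rho_N|=o(P)$ if $P\to\infty$. In particular, $\alpha_N(\beta)\to\alpha(\beta)$.
\end{Theorem}

\begin{proof}
Let $\beta\ne1$. Then $b\ne1$, and $M$ is also the largest solution of $M=\tanh(bM)$. Hence $y_0=M^2=2p'(b)$. Let $e_N$ be one plus the $L^2$ error of Proposition~\ref{laplace}, maximized over a small neighborhood of $b$. With $\delta=\sqrt{e_N/N}$, the variable $E$ of Proposition~\ref{transfer} has $L^2$ norm at most $Ce_N$. The error in that proposition therefore has mean at most $Ce_N$. It remains to note that $\beta+(\beta-b)^2/(2b)+p(b)=b+\ln\cosh(bM)$.

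For $\beta=1$, the bound $O(P)$ is \eqref{roughZ}. The bound $o(P)$ follows from Theorem~\ref{thm:2} below with $\tau=0$, since $\E|\lambda_1-\lambda_+|\to0$ by (A1) and (A2). The proof of Theorem~\ref{thm:2} does not use the present theorem.
\end{proof}

\begin{Remark}
The function $\alpha(\beta)$ is the expression of \cite{ABN}, evaluated at the solution $Me_1$ of their self-consistency equations.
\end{Remark}

\section{Limit law of the free energy at criticality}\label{sec:3}

From now on $P\to\infty$. We treat both networks at once, with $\kappa=1$ for the classical one and $\kappa=3/2$ for the relativistic one.

To reach the scale $P^{1/3}$ we must remove two parts of $\Psi$ that are not rotation invariant. The first comes from correlations among four or more patterns. We control it under the Gibbs measure by a cavity argument, in the general manner of \cite{Tbook}. The second is a term $\|h\|_4^4$, which favors the retrieval of a single pattern. We control it by a resolvent estimate. What remains is a spherical integral of the kind evaluated in \cite{BL}.

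\begin{Definition}\label{window}
For $0<g<1$ let $\Delta=g+g^{-1}-2$, and put
\[
r_c=\inf_{0<g<1}\Big\{\frac1\Delta\Big(\frac3{4g^2}-\ln g-\frac{1-g^2}2\Big)-\frac\Delta{2\kappa}\Big\}.
\]
The \emph{glassy window} consists of the inverse temperatures $\beta=1+\tau\sqrt{P/N}$, with $\tau$ fixed and
\[
\kappa-2<\tau<\kappa r_c-2 .
\]
For such $\tau$ we set $r_0=(\tau+2)/\kappa\in(1,r_c)$ and $q=r_0-1>0$.
\end{Definition}

\begin{Remark}
The window contains $\beta=1$. Indeed $-\ln g\ge(1-g^2)/2$, so the expression in braces is at least $[3-2(1-g)^4]/[4g(1-g)^2]$. This is at least $5/2$: for $g\le1/10$ it exceeds $1/(4g)$, and for $g\ge1/10$ we use $g(1-g)^2\le4/27$. Numerically, the window is $-1<\tau<2.596$ for $\kappa=1$ and $-1/2<\tau<5.474$ for $\kappa=3/2$. The first interval agrees with the spin-glass phase predicted at small load in \cite{AGS} (see also \cite{ABCHIM}). The proofs do not use these numerical values.
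\end{Remark}

Fix $\tau$ in the window and $\omega\in(0,1/12)$, and set
\[
t=r_0-2,\qquad b=1+t\eps,\qquad \Err=P^2/N+P^{4\omega}=o(P).
\]
Then $\beta-b=(\kappa-1)r_0\eps$. In the relativistic case, $y_0=r_0\eps+O(\gamma)$. In the classical case $b=\beta$, and the first identity in \eqref{square} holds for $H_N^{\rm(c)}$ with $\Omega=0$.

We rescale the field by
\[
h=\sqrt\eps\,\big(1+\tfrac12\eps r\big)\,x,\qquad r=|x|^2 ,
\]
and let $\mathcal B$ be the ball of fields with $r\le K$. By \eqref{confine}, we can fix $K>r_0+3$ so that
\begin{equation}\label{outside}
\I(\mathcal B^c)\le2^N\gamma^{-P/4}e^{-P}\qquad\text{whenever }w\le3 .
\end{equation}
Let $\mathcal G$ be the event of (A2) in Appendix A. It has probability at least $1-P^{-20}$, and it implies $w\le3$.

For a vector $\xi$ of independent signs, put $Y=\xi\cdot h$ and $h^3=(h_\mu^3)_\mu$. Expanding $Y^2/2-Y^4/12$ into products of distinct signs, we find
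\[
\ln\cosh Y=\E\ln\cosh Y+Q+R,\qquad R=R'+R'',
\]
where
\begin{align*}
Q&=\tfrac12(1-|h|^2)(Y^2-|h|^2)+\tfrac23\big(Y\,(\xi\cdot h^3)-\|h\|_4^4\big),\\
R'&=-2\sum_{\mu_1<\dots<\mu_4}\ \prod_{j=1}^4\xi^{\mu_j}h_{\mu_j},\\
R''&=T(Y)-\E T(Y),\qquad T(y)=\ln\cosh y-\tfrac12y^2+\tfrac1{12}y^4=O(y^6).
\end{align*}
As multilinear polynomials in $\xi$, $Q$ and $R'$ are homogeneous of degrees two and four. Linear forms in $\xi$ are sub-Gaussian, and $|R|\le Y^2+|h|^2+|Q|$. Hence, for every fixed $\ell\ge1$ and uniformly on $\mathcal B$,
\begin{equation}\label{moments}
\|Q\|_{L^\ell}\le C\eps,\qquad\|R'\|_{L^\ell}\le C\eps^2,\qquad\|R''\|_{L^\ell}\le C\eps^3,\qquad\E e^{\ell(|Q|+|R|)}\le C .
\end{equation}

\begin{Definition}
A subscript $i$ denotes evaluation at $\xi=\xi_i$. We put $\mathcal R=\sum_iR_i$, and $\I_0=e^{-\mathcal R}\,\I$ on $\mathcal B$.
\end{Definition}

\begin{Proposition}\label{cavity}
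Let $\phi\ge0$ be a bounded non-random function supported in $\mathcal B$, with positive Lebesgue integral. It may depend on $N$. There is a random variable $X\ge0$ with $\E X\le C(1+P^2/N)$ such that
\[
\int\phi\,d\I\ge e^{-X}\int\phi\,d\I_0,\qquad
\int_B\phi\,d\I\le e^X\Big(\int\phi\,d\I_0\int_B\phi\,d\I_0\Big)^{1/2}
\]
for all Borel sets $B$ simultaneously. The constant $C$ does not depend on $\phi$.
\end{Proposition}

\begin{proof}
For $\theta\in\{0,2\}$, let $\langle\cdot\rangle_\theta$ be the average under the probability measure proportional to $e^{\theta\mathcal R}\phi\,d\I_0$. This measure has density proportional to $\exp\sum_i(Q_i+\theta R_i)$ with respect to a non-random measure. By convexity,
\[
\ln\langle e^{\mathcal R}\rangle_0\ge\langle\mathcal R\rangle_0,\qquad \ln\langle e^{2\mathcal R}\rangle_0\le2\langle\mathcal R\rangle_2 .
\]
With Cauchy--Schwarz, both claims therefore hold for $X=|\langle\mathcal R\rangle_0|+|\langle\mathcal R\rangle_2|$. Since $N\eps^4=P^2/N$, it suffices to prove $\E\langle\mathcal R^2\rangle_\theta\le C(N\eps^4+N^2\eps^8)$. By symmetry among the sites, this follows from
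\begin{equation}\label{three}
\E\langle(R_1')^2+(R_1'')^2\rangle_\theta\le C\eps^4,\qquad
|\E\langle R_1'R_2'\rangle_\theta|+|\E\langle R_1''R_2''\rangle_\theta|\le C\eps^8 .
\end{equation}

Condition on $\xi_3,\dots,\xi_N$. For $s\in[0,1]^2$, define an average $[\,\cdot\,]_s$ by replacing $Q_j+\theta R_j$ in the exponent with
\[
\varphi_j=s_jQ_j+s_j^2\,\theta R_j\qquad(j=1,2).
\]
The average $[\,\cdot\,]_0$ does not depend on $\xi_1,\xi_2$. With $\varphi=\varphi_1+\varphi_2$, we have $1/[e^\varphi]_0\le[e^{-\varphi}]_0$. Let $F$ be a function of $\xi_1,\xi_2$ and of a fixed number of replicas $h^{(1)},h^{(2)},\dots$ of the field. Fubini's theorem, H\"older's inequality and \eqref{moments} give
\begin{equation}\label{holder}
\E\big|[F]_s\big|\le C\sup_{h^{(1)},h^{(2)},\ldots\in\mathcal B}\|F\|_{L^2(\xi_1,\xi_2)} .
\end{equation}
This proves the first bound in \eqref{three}.

Now let $J(s)=\E[R_1'R_2']_s$. When $s_1=0$ the average does not depend on $\xi_1$. So $J=0$ there, and
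\[
\partial_1J=\E\big[R_1'(h^{(1)})\,R_2'(h^{(1)})\,\big(Q_1(h^{(1)})-Q_1(h^{(2)})\big)\big]_s=0,
\]
because homogeneous multilinear polynomials of different degrees are orthogonal. Likewise $J=\partial_2J=0$ when $s_2=0$. Taylor's formula gives
\[
J(1,1)=\int_{[0,1]^2}(1-s_1)(1-s_2)\,\partial_1^2\partial_2^2J\,ds .
\]
This derivative is a finite sum of replica averages. Each contains $R_1'R_2'$ and, for each $j$, either two factors $\partial_j\varphi_j$ or one factor $\partial_j^2\varphi_j$. In every $L^\ell$ these factors are $O(\eps)$ and $O(\eps^2)$, respectively. By \eqref{holder}, $J(1,1)=O(\eps^8)$.

Finally, $\E[R_1''R_2'']_s$ vanishes on both axes because $R''$ is centered. Its derivative $\partial_1\partial_2$ is $O(\eps^6\cdot\eps^2)$, by \eqref{holder} again. This completes \eqref{three}.
\end{proof}

The measure $\I_0$ depends on the patterns only through $W$. Indeed, on $\mathcal B$,
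\begin{align*}
\sum_iQ_i&=N\eps\big[\tfrac12(1-|h|^2)\,h^{\sf T}Wh+\tfrac23(h^3)^{\sf T}Wh\big],\\
\E\ln\cosh Y&=\tfrac12|h|^2-\tfrac14|h|^4+\tfrac13|h|^6+\big(\tfrac16+O(\eps)\big)\|h\|_4^4+O(\gamma^2).
\end{align*}
We now pass to the variable $x$, assuming $w\le3$. We have
\[
|h|^2=\eps r\big(1+\eps r+O(\gamma)\big),\qquad
(1-|h|^2)\,h^{\sf T}Wh=\eps\big(x^{\sf T}Wx+O(\gamma)\big),
\]
and $|(x^3)^{\sf T}Wx|\le C\|x\|_6^3\le C\|x\|_4^2$. The Jacobian is $\eps^{P/2}\exp(P\eps r/2+O(1+P\gamma))$. Also $1-1/b=t\eps-t^2\gamma+O(\eps^3)$ and $b^{-P/2}=\exp(-Pt\eps/2+O(P\gamma))$. Collecting terms, we obtain
\begin{equation}\label{effective}
\I_0(dh)=2^N\gamma^{-P/4}\exp\Big(P\Big[\frac{r_0^2-(r-r_0)^2}4+\eps V(r)+\frac{\|x\|_4^4}6+O(\eps\|x\|_4^2)\Big]+O(\Err)\Big)\,\nu(dx),
\end{equation}
where
\[
V(r)=\frac{(r-t)(1+tr)}2-\frac{r^3}6,\qquad
\nu(dx)=\Big(\frac P{2\pi}\Big)^{P/2}e^{-\frac P2x^{\sf T}(2-W)x}\,dx .
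\]

\begin{Definition}
For $z>\lambda_1$, let $G_z=(z-W)^{-1}$, and let $\mathcal N_z$ be the centered Gaussian law with covariance $G_z/P$. Put
\[
\Phi(z)=\tfrac12P(z-2)r_0-\tfrac12\ln\det(z-W),\qquad z_*=\lambda_1+1/P,\qquad\Phi_*=\Phi(z_*).
\]
\end{Definition}

With this notation $\nu=e^{\Phi(z)+P(z-2)(r-r_0)/2}\,\mathcal N_z$. Maximizing over $r$ gives, for every $a>0$ and every Borel set $B$,
\begin{equation}\label{tilt}
\int_Be^{-aP(r-r_0)^2}d\nu\le\exp\Big(\Phi(z)+\frac{P(z-2)^2}{16a}\Big)\,\mathcal N_z(B).
\end{equation}
By Lemma~\ref{det} of Appendix A, on $\mathcal G$ we have
\begin{equation}\label{Phistar}
\Phi_*=P\Big[-\frac14+\eps\Big(\frac{r_0}2-\frac13\Big)+\frac q2(\lambda_1-\lambda_+)\Big]+O(\Err).
\end{equation}
The next proposition shows that the term $\|x\|_4^4$ contributes only $O(\Err)$.

\begin{Proposition}\label{quartic}
There is $\delta\in(0,1/8)$ such that, with $a=\kappa/4-\delta$, the following hold on $\mathcal G$:
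\begin{gather}
\nu\big(|r-r_0|\le1/P\big)\ge e^{\Phi_*-C\Err},\label{lower}\\
\int_{r\le K}\exp\Big(P\Big[-a(r-r_0)^2+\big(\tfrac16+\delta\big)\|x\|_4^4\Big]\Big)d\nu\le e^{\Phi_*+C\Err}.\label{upper}
\end{gather}
\end{Proposition}

\begin{proof}
Under $\mathcal N_{z_*}$, the coordinates $\hat x_j$ of $x$ in an eigenbasis of $W$ are independent. Their variances are
\[
\varsigma_j=\frac1{1+P(\lambda_1-\lambda_j)}\le\varsigma_1=1 .
\]
Let $k=\lceil P^{3\omega}\rceil$. By Lemma~\ref{det}, $\sum_{j>k}\varsigma_j=1+o(1)$. Markov's inequality then gives $\sum_{j>k}\hat x_j^2\le1+q/2$ with probability at least $c$. Each event $|\hat x_j|\le1/P$, for $2\le j\le k$, has probability at least $c/P$. Given all these events, $\hat x_1$ places $r$ within $1/P$ of $r_0$ with probability at least $c/P$. Since $k\ln P=O(\Err)$, this proves \eqref{lower}.

For \eqref{upper} we first bound the tail of $\|x\|_4$. Let $\eta_0=2P^{-2/3+\omega}$ and $z=z_*+\eta\le K+2$, with $\eta\ge\eta_0$. By (A2), the entries of $G_z-\mathsf g(z)I$ are at most $P^{-1/3}$ in modulus. Its operator norm is at most $C/\eta$. We interpolate between the $\ell^1\to\ell^\infty$ and $\ell^2\to\ell^2$ norms by the Riesz--Thorin theorem, as in Tomas's restriction argument \cite{Tomas}. Since $|u|\le\|u\|_{4/3}$, we get
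\[
\Sigma_z:=\sup_{\|u\|_{4/3}\le1}u^{\sf T}G_zu\le\mathsf g(z)+C\eta^{-1/2}P^{-1/6}.
\]
Under $\mathcal N_z$, the norm $\|x\|_4$ is a $\sqrt{\Sigma_z/P}$-Lipschitz function of a standard Gaussian vector. Its mean is at most $CP^{-1/4}$, because the diagonal of $G_z$ is bounded. Gaussian concentration yields, uniformly for $s\ge s_0:=P^{-1/2+2\omega}$,
\begin{equation}\label{tail}
\mathcal N_z\big(\|x\|_4^2\ge s\big)\le\exp\Big(-(1-o(1))\frac{Ps}{2\Sigma_z}\Big).
\end{equation}

Cut the domain into $O(P)$ slices $s\le\|x\|_4^2<s+1/P$, with $0\le s\le K$. On a slice, $P\|x\|_4^4\le Ps^2+C$. We apply \eqref{tilt} to each slice, with a value of $z$ adapted to $s$. Let $s_1>0$ be a small constant.

\emph{Case $s\le s_0$.} Take $z=z_*$. Both $Ps^2$ and $P(z_*-2)^2$ are $O(\Err)$, so the slice contributes at most $e^{\Phi_*+C\Err}$.

\emph{Case $s_0<s\le s_1$.} Take $\eta=s^2+\eta_0$. Then $\Phi(z)\le\Phi_*+CP\eta$ and $(z-2)^2\le C(\gamma+\eta)$. By \eqref{tail}, the slice contributes at most
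\[
\exp\big(\Phi_*+C\Err+CP\eta-Ps/(3\Sigma_z)\big).
\]
Moreover $\eta\Sigma_z\le C(\eta+\eta^{1/2}P^{-1/6})\le(Cs_1+o(1))\,s$. So the last two terms in the exponent have a negative sum if $s_1$ is small. This choice of $s_1$ does not depend on $\delta\in(0,1/8)$.

\emph{Case $s_1\le s\le K$.} Take $z=g+1/g=2+\Delta$, with $g\in(0,1)$ fixed. Then $\Sigma_z\le g+o(1)$. By Lemma~\ref{det} and \eqref{tail}, the slice contributes at most $\exp\big(\Phi_*+P[\Theta(s,g)+C\delta+o(1)]\big)$, where
\[
\Theta(s,g)=\frac{\Delta r_0}2+\frac{\Delta^2}{4\kappa}+\frac{\ln g}2+\frac{1-g^2}4-\frac s{2g}+\frac{s^2}6 .
\]
If $s<3$, then $\Theta(s,g)<0$ for $g$ close to $1$. If $s\ge3$, choose $g=3/(2s)$. The last two terms then add up to $-3/(8g^2)$, and Definition~\ref{window} gives $\Theta\le\Delta(r_0-r_c)/2<0$. In both situations $z\le K+2$. By compactness, finitely many values of $g$ give $\Theta\le-c$ on all of $[s_1,K]$. Taking $\delta$ small finishes the proof.
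\end{proof}

We are now ready for the main result.

\begin{Theorem}\label{thm:2}
Let $P\to\infty$ with $P=o(N)$, and let $\beta=1+\tau\sqrt{P/N}$ lie in the glassy window. For the classical network ($\kappa=1$) or the relativistic network ($\kappa=3/2$), put $q=(\tau+2)/\kappa-1$ and
\begin{align*}
\mathcal A_N={}&N(\beta+\ln2)+\frac P4\ln\frac NP+\frac{\kappa(1+q)^2-1}4\,P\\
&+\Big(\frac{q^2}2-\frac{q^3}6+\frac{\kappa-1}4(1-q)(1+q)^2\Big)\frac{P^{3/2}}{N^{1/2}} .
\end{align*}
Then, for every $\omega>0$,
\begin{equation}\label{main}
\E\Big|\ln Z_N-\mathcal A_N-\frac q2P(\lambda_1-\lambda_+)\Big|=O\Big(\frac{P^2}N+P^\omega\Big).
\end{equation}
If in addition $P=o(N^{3/5})$, then
\[
\frac{2(\ln Z_N-\mathcal A_N)}{q\,P^{1/3}}\longrightarrow\mathrm{TW}_1\qquad\text{in law}.
\]
\end{Theorem}

\begin{proof}
Work first on $\mathcal G$, where $y:=|m|^2\le2$ for every $\sigma$. For a set $A$ of configurations, let
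\[
\tilde Z(A)=\sum_{\sigma\in A}e^{bNy/2-N\Omega(y)},
\]
and write $\tilde Z$ for the full sum. Set
\[
\Lambda=N\ln2+\frac P4\ln\frac NP+P\Big[\frac{r_0^2}4+\eps V(r_0)\Big].
\]
We show that $\ln\tilde Z$ is close to $\Lambda+\Phi_*$. Let $h=bm+\sqrt{b/N}\,n$ as in \eqref{HS}, and let $d=\gamma+N^{-1/2}$. Note that $Nd^2=O(\Err)$.

\emph{Upper bound.} With $n$-probability at least $1/2$, we have both $|h-bm|\le C\eps$ and $\big||h|^2/b^2-y\big|\le Cd$. Take $\delta$ from Proposition~\ref{quartic}, and put
\[
\phi(h)=\exp\big(-(1-\delta)N\Omega(|h|^2/b^2)\big)\le1 .
\]
Since $\sqrt\Omega$ is Lipschitz, on that event $e^{-N\Omega(y)}\le e^{C\Err}\phi(h)$. Let $A'$ be the set of $h\in\mathcal B$ lying within $C\eps$ of $bm(\sigma)$ for some $\sigma\in A$. Then \eqref{HS} gives
\begin{equation}\label{restricted}
\tilde Z(A)\le e^{C\Err}\Big(\int_{A'}\phi\,d\I+\I(\mathcal B^c)\Big).
\end{equation}
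By \eqref{outside}, \eqref{Phistar} and $r_0>1$, we have $\I(\mathcal B^c)\le e^{\Lambda+\Phi_*-P}$. On $\mathcal B$,
\[
N\Omega(|h|^2/b^2)=(1+o(1))\,\frac{\kappa-1}4\,P\big(r-r_0+O(\eps)\big)^2 .
\]
In \eqref{effective}, apply Young's inequality to $\eps|V(r)-V(r_0)|\le C\eps|r-r_0|$ and to $\eps\|x\|_4^2$. We obtain, on $\mathcal B$,
\begin{equation}\label{dominate}
\phi\,d\I_0\le e^{\Lambda+C\Err}\exp\Big(P\Big[-a(r-r_0)^2+\big(\tfrac16+\tfrac\delta2\big)\|x\|_4^4\Big]\Big)d\nu .
\end{equation}
Proposition~\ref{cavity}, applied to $\phi1_{\mathcal B}$, and \eqref{upper} now give $\ln\tilde Z\le\Lambda+\Phi_*+X+C\Err$.

\emph{Lower bound.} Let $\mathcal S$ be the shell of fields with $|r-r_0|\le1/P$. We claim that
\begin{equation}\label{shell}
\mathbb P_n(h\in\mathcal S)\le e^{-N\Omega(y)+C\Err}.
\end{equation}
Only the relativistic case needs proof. On $\mathcal S$ we have $|h|^2/b^2=y_0+O(d)$ and $|h|/b+\sqrt{y+\gamma/b}\le3/2$. Therefore
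\[
\big|\,|h|/b-\sqrt{y+\gamma/b}\,\big|\ge\tfrac23|y-y_0|-Cd\qquad(h\in\mathcal S).
\]
The variable $|h|/b$ is a $(bN)^{-1/2}$-Lipschitz function of $n$, with second moment $y+\gamma/b$. Its mean is thus $\sqrt{y+\gamma/b}+O(d)$. By Gaussian concentration,
\[
\mathbb P_n(h\in\mathcal S)\le2\exp\Big(-\frac{bN}2\big(\tfrac23|y-y_0|-Cd\big)_+^2\Big)\le\exp\Big(-\frac{bN}8(y-y_0)^2+C\Err\Big),
\]
which proves \eqref{shell}.

By \eqref{HS}, it follows that $\tilde Z\ge e^{-C\Err}\I(\mathcal S)$. In \eqref{effective} we have $\|x\|_4^4/6-C\eps\|x\|_4^2\ge-C\gamma$. Proposition~\ref{cavity}, applied to $1_{\mathcal S}$, and \eqref{lower} then give
\begin{equation}\label{Zlower}
\ln\tilde Z\ge\Lambda+\Phi_*-X'-C\Err,\qquad\text{with }\E X'\le C\Err .
\end{equation}

\emph{The constants.} By \eqref{square}, and since $(\kappa-1)^2/2=(\kappa-1)/4$ for both networks,
\[
\ln Z_N-\ln\tilde Z=N\beta+\frac{\kappa-1}4\,r_0^2\,(1-t\eps)P+O(\Err).
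\]
Here $r_0=1+q$ and $t=q-1$. Moreover $V(r_0)=q^2-r_0^3/6$, so that
\[
V(r_0)+\frac{r_0}2-\frac13=\frac{q^2}2-\frac{q^3}6 .
\]
With \eqref{Phistar}, this shows that on $\mathcal G$ the absolute value in \eqref{main} is at most $X+X'+C\Err$. Off $\mathcal G$ it is at most $CP(1+w^4)$, by \eqref{roughZ}. That part contributes $o(1)$ to the mean, by Cauchy--Schwarz. Since $\omega$ is arbitrarily small, \eqref{main} follows.

Finally, $P=o(N^{3/5})$ means $P^2/N=o(P^{1/3})$. The limit law then follows from \eqref{main} and (A3).
\end{proof}

\begin{Remark}
At $\beta=1$ the relativistic network has $q=1/3$, which gives \eqref{headline}. The classical network has $q=1$, and the coefficients $\frac5{12},\frac{16}{81},\frac16$ become $\frac34,\frac13,\frac12$. In the whole range of \eqref{main}, it follows from (A1) and (A2) that
\[
\alpha_N(\beta)=\frac{\mathcal A_N}N+O\Big(\frac{P^2}{N^2}+\frac{P^{1/3+\omega}}N\Big).
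\]
\end{Remark}

The same estimates describe the overlaps at the point where the fluctuation formula of \cite{ABN} diverges.

\begin{Theorem}\label{thm:3}
Let $P\to\infty$ with $P=o(N^{3/5})$, and let $\beta$ lie in the glassy window. For either network, draw the patterns and then draw $\sigma$ from the Gibbs measure. Then, in probability,
\[
\sqrt{N/P}\;|m|^2\to1+q,\qquad \sqrt{N/P}\;(m\cdot v)^2\to q .
\]
\end{Theorem}

\begin{proof}
Fix $\zeta>0$. Let $A$ be the set of configurations for which one of the two quantities differs from its claimed limit by more than $3\zeta$. If $h\in\mathcal B$ and $|h-bm|\le C\eps$, then $|x-m/\sqrt\eps|=o(1)$. Hence the set $A'$ in \eqref{restricted} is contained in $B_1\cup B_2$, where
\[
B_1=\{|r-r_0|>\zeta\},\qquad B_2=\Big\{\Big|\sum_{j\ge2}\hat x_j^2-1\Big|>\zeta\Big\}.
\]

Fix $u\in(0,1)$ and work on $\mathcal G\cap\{\lambda_1-\lambda_2\ge uP^{-2/3}\}$. By (A3), the limiting probability of this event tends to one as $u\downarrow0$. On it, $\varsigma_2\le1/(uP^{1/3})$. Since $k\varsigma_2\to0$, we also have $\sum_{j\ge2}\varsigma_j=1+o(1)$. Bernstein's inequality gives $\mathcal N_{z_*}(B_2)\le2e^{-cuP^{1/3}}$.

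Apply \eqref{tilt} at $z=z_*$. On $B_1$, use it with $a/2$ in place of $a$, after extracting the factor $e^{-aP\zeta^2/2}$. This gives
\[
\int_{B_1\cup B_2}e^{-aP(r-r_0)^2}d\nu\le\exp\big(\Phi_*+C\Err-cuP^{1/3}\big).
\]
The coefficient of $\|x\|_4^4$ is smaller in \eqref{dominate} than in \eqref{upper}. H\"older's inequality therefore yields, with a smaller $c$,
\[
\int_{A'}\phi\,d\I_0\le\exp\big(\Lambda+\Phi_*+C\Err-cuP^{1/3}\big).
\]
By Proposition~\ref{cavity}, \eqref{restricted} and \eqref{Zlower}, the Gibbs probability of $A$ is at most
\[
e^{X+X'+C\Err}\big(e^{-cuP^{1/3}/2}+e^{-P}\big).
\]
This tends to zero in probability, because $\E(X+X')\le C\Err=o(P^{1/3})$.
\end{proof}

\section{Conclusions and open questions}\label{sec:4}

For $P\to\infty$ with $P=o(N)$, we have found the leading correction to the free energy of \cite{ABN} at every fixed temperature. When $P=o(N^{3/5})$ and $\beta$ lies in the glassy window, the expansion reaches the scale of the fluctuations. There the network condenses along the principal component of the stored patterns, and its free energy inherits the Tracy--Widom law of the corresponding eigenvalue. The relativistic interactions shift the window and change the coefficients, but not the exponent $1/3$ or the limit law. At $\beta=1$ they divide the amplitude of the fluctuations by three.

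Several questions remain. The exponent $3/5$ is where the error in Proposition~\ref{cavity} reaches $P^{1/3}$. We do not claim that it is optimal, and the limit law may persist for larger $P$ with further terms in the centering. Theorems~\ref{thm:2} and~\ref{thm:3} do not cover the endpoints of the window or the values of $\tau$ outside it. We have not treated $P$ proportional to $N$.

\section*{Appendix A: the spectrum of the pattern correlation matrix}

In the scaling of $W$, the Marchenko--Pastur law is
\[
\varrho(dy)=\frac{\sqrt{(4-(y-\eps)^2)_+}}{2\pi(1+\eps y)}\,dy ,
\]
and its upper edge is $\lambda_+$. Define the quantiles $\bar\lambda_j$ in its support by $\varrho([\bar\lambda_j,\lambda_+])=j/P$. Put $\mathsf g(z)=\int(z-y)^{-1}\varrho(dy)$. We use three known facts. In (A2) and (A3), $P\to\infty$ and $P=o(N)$.

\medskip\noindent\textbf{(A1)} \cite[Theorem 4.6.1]{V}. For $u\ge0$ and $\delta=(\sqrt P+u)/\sqrt N$, we have $\|\Gamma-I\|\le C\max(\delta,\delta^2)$ with probability at least $1-2e^{-u^2}$.

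\medskip\noindent\textbf{(A2)} Fix $\omega,K>0$. For large $N$, with probability at least $1-P^{-20}$,
\begin{gather*}
|\lambda_1-\lambda_+|\le P^{-2/3+\omega},\qquad
|\lambda_j-\bar\lambda_j|\le P^{-2/3+\omega}\min(j,P+1-j)^{-1/3}\quad\text{for all }j,\\
\max_{\mu,\mu'}\big|(G_z)_{\mu\mu'}-\mathsf g(z)\delta_{\mu\mu'}\big|\le P^{-1/3}
\quad\text{for all }z\in[\lambda_++P^{-2/3+\omega},\,K+2].
\end{gather*}

For $P\ge N^{1/100}$, these follow from eigenvalue rigidity and the local law outside the spectrum \cite[Theorems 2.10 and 2.5]{BEKYY}. The latter bounds the entries above by $P^{-1/2+o(1)}(z-\lambda_+)^{-1/4}$.

For $P<N^{1/100}$, note that $(\sqrt P\,W_{\mu\mu'})_{\mu<\mu'}$ is a normalized sum of $N$ i.i.d.\ centered vectors. They have identity covariance, dimension at most $P^2$ and norm at most $P$. By \cite{Zhai}, the quadratic Wasserstein distance from this sum to the standard Gaussian is at most $5P^2(1+\ln N)/\sqrt N$. So $W$ can be coupled to a Gaussian Wigner matrix $W'$ with zero diagonal, in such a way that $\|W-W'\|\le P^{-25}$ with probability at least $1-P^{-25}$. The same rigidity and local law hold for $W'$, with the semicircle law in place of $\varrho$ \cite{BK}. Since $\eps\le P^{-49}$, Weyl's inequality and the resolvent identity transfer them to $W$.

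\medskip\noindent\textbf{(A3)} \cite{Peche,FS}. The pair $P^{2/3}(\lambda_1-\lambda_+,\lambda_2-\lambda_+)$ converges in law to the two largest points of the GOE Airy process. The first has law $\mathrm{TW}_1$, and the two are almost surely distinct.

\medskip
The following consequence of rigidity is the analogue of a computation in \cite{BL}.

\begin{Lemma}\label{det}
Let $0<\omega<1/12$, $k=\lceil P^{3\omega}\rceil$ and $z_*=\lambda_1+1/P$. On the event of (A2),
\[
\ln\det(z_*-W)=P\Big[\frac12+\frac{2\eps}3+\lambda_1-\lambda_+\Big]+O(\Err),\qquad
\frac1P\sum_{j>k}\frac1{z_*-\lambda_j}=1+o(1).
\]
Moreover, for fixed $g\in(0,1)$ and $z=g+1/g$, we have $\mathsf g(z)\to g$ and $P^{-1}\ln\det(z-W)\to g^2/2-\ln g$.
\end{Lemma}

\begin{proof}
The last two limits are the Stieltjes transform and the logarithmic potential of the semicircle law. Substituting $y=\eps+2\cos\theta$ and using $\ln(2-2\cos\theta)=-2\sum_{l\ge1}\cos(l\theta)/l$, we also find
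\[
\int\ln(\lambda_+-y)\,\varrho(dy)=\frac12+\frac{2\eps}3+O(\gamma),\qquad\mathsf g(\lambda_+)=1+O(\eps).
\]
Let $d_j=\lambda_+-\bar\lambda_j$, which is of order $(j/P)^{2/3}$. Comparing monotone sums with integrals gives
\[
\sum_{j>k}\ln d_j=P\Big(\frac12+\frac{2\eps}3\Big)+O(P\gamma+k\ln P),\qquad
\sum_{j>k}\frac1{d_j}=P+O\big(P\eps+P^{2/3+\omega}\big).
\]
For $j>k$, rigidity gives $z_*-\lambda_j=d_j(1+O(P^{-\omega}))$, which proves the second claim. It also gives
\[
\ln(z_*-\lambda_j)=\ln d_j+\frac{z_*-\lambda_+}{d_j}+O\Big(\frac{|\lambda_j-\bar\lambda_j|}{d_j}+\frac{P^{2\omega}}{j^{4/3}}\Big).
\]
These errors sum to $O(P^{2\omega})$. The terms with $j\le k$ contribute $O(k\ln P)$ to $\ln\det(z_*-W)$. Finally,
\[
\big(P\eps+P^{2/3+\omega}\big)|z_*-\lambda_+|\le P\gamma+P(z_*-\lambda_+)^2+2P^{2\omega}=O(\Err),
\]
and the first claim follows.
\end{proof}

\end{document}
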